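\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{On Log-Concave Tournaments and the Bethe Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative dependence of the scores in a round-robin tournament bounds their orthant probabilities from above. We prove a bound from below that holds for all rectangles. Suppose that the games are independent and constant-sum, with bounded log-concave rewards that are all integer-valued or all continuous. Then, for any schedule and any strengths of the players, the probability that each score lies in a prescribed closed interval is at least its Bethe approximation. For integer rewards the bound gives the exact exponential rate on covers of the schedule whose girth tends to infinity. The theorem extends the Schrijver--Gurvits permanent inequality, and Schrijver's bound for Eulerian orientations, to integer flows and contingency tables with log-concave weights. It yields a closed-form lower bound on the volume of the $n$th Birkhoff polytope that is off only by a factor $(1+o(1))\sqrt n$. For symmetric unimodal rewards we also prove an analogue of the Gaussian correlation inequality for the scores. For chess tournaments of equal players, this analogue holds for all schedules exactly when the probability of a draw is $0$ or at least $1/3$.
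\end{abstract}

\section{Introduction}\label{sec:int}

\subsection{Tournaments}
The \textit{schedule} of a tournament is a simple graph $G$ on the players $1,\ldots,n$. Its edges are the games, and we write $i\sim j$ if $i$ and $j$ meet. In the game $ij$ a fixed stake $r_{ij}$ is divided. Player $i$ receives $X_{ij}\in[0,r_{ij}]$, whose law is $F_{ij}$, and player $j$ receives $X_{ji}=r_{ij}-X_{ij}$. Different games are independent. The \textit{record} of player $i$ is ${\bf X}_i=(X_{ij})_{j\sim i}$, with law $F_i=\bigotimes_{j\sim i}F_{ij}$, and the \textit{score} is $S_i=\sum_{j\sim i}X_{ij}$.

Malinovsky and Rinott \cite{MR} proved that the scores are negatively associated. In particular,
\begin{equation}\label{eq:NOD}
P(S_1\in I_1,\ldots,S_n\in I_n)\le \prod_{i=1}^n P(S_i\in I_i)
\end{equation}
if the $I_i$ are half-lines pointing in the same direction. The inequality is useful because its right-hand side involves one player at a time. It gives no information on how small the left-hand side can be, and it does not apply to bounded intervals. We prove a lower bound for arbitrary intervals that involves one player or one game at a time.

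\subsection{Log-concave rewards and compatible laws}
Increasing and decreasing are meant in the weak sense. A function $w:\Z\to[0,\infty)$ is \textit{log-concave} if its support is an interval of integers and $w(x)^2\ge w(x-1)w(x+1)$ for all $x$. We write $H$ for entropy and $D$ for relative entropy. Sums and products over $ij$ run once over each game.

\begin{definition}\label{def:LC}
A tournament is \textit{log-concave} if either all stakes and rewards are integers and each $F_{ij}$ has a log-concave probability function $p_{ij}$ (the \textit{integer case}), or each $F_{ij}$ has a log-concave density (the \textit{continuous case}).
\end{definition}

\begin{definition}\label{def:B}
For each $i$ let $\mu_i$ be a law for the record ${\bf X}_i$, with $D(\mu_i\|F_i)<\infty$, and let $\nu_{ij}$ be the law of $X_{ij}$ under $\mu_i$. The family $\mu=(\mu_1,\ldots,\mu_n)$ is \textit{compatible} if, for every game, $\nu_{ji}$ is the image of $\nu_{ij}$ under $x\mapsto r_{ij}-x$. Its \textit{Bethe functional} (see \cite{YFW}) is
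\begin{equation}\label{eq:B}
B(\mu)=\sum_{ij}D(\nu_{ij}\|F_{ij})-\sum_{i=1}^n D(\mu_i\|F_i).
\end{equation}
A compatible family is \textit{admissible} for $I_1,\ldots,I_n$ if $\mu_i(S_i\in I_i)=1$ for every $i$.
\end{definition}

Compatibility asks only that two opponents agree on the law of their common game. It does not ask that the $\mu_i$ be marginals of one law for the whole tournament. The supremum of $e^{B(\mu)}$ over admissible families is the \textit{Bethe approximation}. Our main result, Theorem \ref{th:main}, is that in a log-concave tournament
$$P(S_1\in I_1,\ldots,S_n\in I_n)\ge e^{B(\mu)}$$
for all closed intervals $I_i$ and all admissible $\mu$.

\subsection{Motivation}
\subsubsection{Lower bounds of Schrijver type}
Schrijver \cite{S83} showed that a random orientation of a graph with even degrees is Eulerian with probability at least the product of the probabilities that the single vertices are balanced; see \cite{BC} for another proof. His permanent inequality \cite{S98}, in the form given by Gurvits \cite{Gu}, says that the permanent of a nonnegative matrix is at least its Bethe approximation. Both are statements about tournaments with two outcomes per game and exactly prescribed scores, and both are special cases of Theorem \ref{th:main}.

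In general the Bethe approximation need not be a lower bound. It is known to be one for log-supermodular models (Ruozzi \cite{Ru}), and for binary bipartite models whose local generating polynomials are real stable (Straszak and Vishnoi \cite{SV}; see also Anari and Oveis Gharan \cite{AO}). Neither hypothesis holds for general log-concave tournaments. A constraint on a sum of rewards is in general not log-supermodular, and the polynomial $1+z+z^2$ of a uniform three-valued reward is not real stable.

For contingency tables and integer flows there are lower bounds based on convex optimization and polynomial capacity, due to Barvinok \cite{Ba}, Br\"and\'en, Leake and Pak \cite{BLP}, and Leake and Mohammadi Yekta \cite{LM}. These bounds lose a factor for each constraint. For the Birkhoff polytope, the bound in \cite{BLP} gives the logarithm of the volume up to $O(n\log n)$. The error in our Corollary \ref{cor:Bir} is $\frac12\log n+o(1)$.

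\subsubsection{Two-sided events in tournaments}
Inequality \eqref{eq:NOD} and its relatives are the standard tools in the study of the winner's score \cite{Hu,Ma,MR}; further negative dependence properties of scores are studied in \cite{SZH}. For centered Gaussian vectors, symmetric two-sided events satisfy the reverse of \eqref{eq:NOD}. This is \v{S}id\'ak's inequality \cite{Si}, and Royen \cite{Ro} proved more generally that any two symmetric convex sets are positively correlated. Eskenazis, Nayar and Tkocz \cite{ENT} extended Royen's theorem to independent Gaussian scale mixtures, a class that contains no nondegenerate bounded law. In Theorem \ref{th:fair} we prove the corresponding inequality for centered rectangles of scores, when the rewards are symmetric and unimodal.

\subsubsection{Method}
We show that passing to a double cover of the schedule cannot increase the probability per sheet, and then we compute the limit along covers of large girth. This plan is due to Csikv\'ari \cite{Cs}, who used it for matchings; see also Lelarge \cite{Le}. The main step is the double-cover inequality for arbitrary log-concave weights. It rests on a comparison of two linear systems that agree modulo $2$ (Lemma \ref{le:mod2}). The decomposition of pairs and the induction in that lemma are adapted from Csikv\'ari and Imolay \cite{CI}, who treated Eulerian orientations and their double covers, and from \cite{LM}, where two right-hand sides of one unimodular system are compared. For the limit we follow the monotone message-passing and mass-balance arguments of Salez \cite{Sa} and of Leconte, Lelarge and Massouli\'e \cite{LLM}.

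\subsection{Examples of log-concave tournaments}\label{sec:ex}
\subsubsection{Wins and losses, and repeated games}
Bernoulli and binomial laws are log-concave. Thus the model of Huber \cite{Hu} is covered, with arbitrary winning probabilities, and so is its version with repeated games.

\subsubsection{Chess}
After doubling, the rewards lie in $\{0,1,2\}$. They are log-concave when $P(\text{draw})^2\ge P(\text{win})P(\text{loss})$ in each game. For equal players with draw probability $p$ this means $p\ge1/3$, while $p=0$ is the previous example. The same range of $p$ appears in Malinovsky \cite{Ma}.

\subsubsection{Contingency tables}
Let $G$ be complete bipartite, and call the players on its two sides rows and columns. The rewards of the row players form a matrix, and prescribing all the scores amounts to prescribing its margins. For a general schedule, the outcomes with prescribed scores are the integer flows with prescribed capacities and excesses.

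\section{The Bethe lower bound}\label{sec:main}

An \textit{$N$-fold cover} $\tilde G$ of $G$ has $N$ copies of each player. For each game $ij$ of $G$, it has a perfect matching between the copies of $i$ and the copies of $j$. All games of $\tilde G$ are independent, and the copies inherit the laws $F_{ij}$ and the intervals $I_i$. Let $P(\tilde G)$ be the probability that every score in $\tilde G$ lies in its interval.

\begin{theorem}\label{th:main}
Consider a log-concave tournament and nonempty closed intervals $I_1,\ldots,I_n$, possibly unbounded or reduced to points. Let $B^*$ be the supremum of $B(\mu)$ over the admissible families, with $B^*=-\infty$ if there are none.
\begin{itemize}
\item[\rm(i)] $P(S_1\in I_1,\ldots,S_n\in I_n)\ge e^{B^*}$.
\item[\rm(ii)] In the integer case, if $G_k$ is an $N_k$-fold cover of $G$ and the girth of $G_k$ tends to infinity, then $P(G_k)^{1/N_k}\to e^{B^*}$.
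\end{itemize}
\end{theorem}

Such covers always exist (Lemma \ref{le:girth}). Thus, in the integer case, $e^{B^*}$ is the largest number $\rho$ for which $P(\tilde G)\ge\rho^N$ holds for all $N$ and all $N$-fold covers.

In Sections \ref{sec:double} and \ref{sec:girth} we work in the integer case. Subtracting $r_{ij}$ from one of the two rewards in each game only translates the scores, so we assume there that $X_{ji}=-X_{ij}$. We replace the indicators of the intervals by strictly positive log-concave functions $\phi_i$ on $\Z$, and set
$$Z(G)=E\prod_{i=1}^n\phi_i(S_i).$$
The same formula defines $Z(\tilde G)$, with $\phi_i$ assigned to every copy of $i$.

\subsection{Double covers}\label{sec:double}
A matrix is \textit{totally unimodular} if all its minors are $0$ or $\pm1$. We use two standard facts \cite[Chapter 19]{S86}. First, a $\{0,\pm1\}$ matrix with at most one $1$ and at most one $-1$ in each column is totally unimodular. Second, if $M$ is totally unimodular and $b,m$ are integer vectors, then the polytope $\{z:Mz=b,\ 0\le z\le m\}$ has integer vertices.

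For a vector $m$ of $d$ nonnegative integers let
$$Q(m)=\prod_{e=1}^d\{-m_e,-m_e+2,\ldots,m_e\}.$$

\begin{lemma}\label{le:mod2}
Let $M$ be a totally unimodular matrix with $d$ columns, and let $M'$ be an integer matrix with $M'\equiv M \pmod 2$. Let $c(m)$ and $c'(m)$ be the numbers of $y\in Q(m)$ with $My=0$ and with $M'y=0$, respectively. Then $c'(m)\le c(m)$.
\end{lemma}

\begin{proof}
We use induction on $\sum_e m_e$, and we may assume that $c'(m)\ge1$. If $y\in Q(m)$ and $M'y=0$, then $Mm\equiv M'y=0\pmod2$, so $Mm/2$ is an integer vector. The polytope $\{z: Mz=Mm/2,\ 0\le z\le m\}$ contains $m/2$, and hence it contains an integer point $z$. The vector $2z-m$ shows that $c(m)\ge1$.

Let
$$\Delta=\{(u,v)\in\Z^d\times\Z^d:\ |u_e|+|v_e|\le m_e \text{ and } u_e+v_e\equiv m_e \ ({\rm mod}\ 2) \text{ for all } e\}.$$
For $L,L'\in\{M,M'\}$ let $C(L,L')$ be the number of $(u,v)\in\Delta$ with $Lu=0$ and $L'v=0$. Exchanging $u$ and $v$ gives $C(M,M')=C(M',M)$. The map $(u,v)\mapsto(u+v,u-v)$ is a bijection from $\Delta$ to $Q(m)\times Q(m)$, so
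$$C(M,M)=c(m)^2,\qquad C(M',M')=c'(m)^2.$$
For fixed $u$, the vector $v$ ranges over $Q(m-|u|)$, where $|u|=(|u_e|)_e$. Separate the term $u=0$, and apply the induction hypothesis to the other terms (there are none if $m=0$). This gives
$$C(L,M')-c'(m)=\sum_{\substack{u\ne0,\ |u|\le m\\ Lu=0}}c'(m-|u|)\ \le \sum_{\substack{u\ne0,\ |u|\le m\\ Lu=0}}c(m-|u|)=C(L,M)-c(m).$$
Add these inequalities for $L=M$ and $L=M'$. The mixed terms cancel, and we obtain $(c'(m)-1)^2\le(c(m)-1)^2$. Both counts are at least $1$, so $c'(m)\le c(m)$.
\end{proof}

Call a function on $\Z$ \textit{centered} if it is a finite nonnegative combination of indicators of sets $\{-m,-m+2,\ldots,m\}$. By Lemma \ref{le:mod2} and multilinearity, centered functions $h_1,\ldots,h_d$ satisfy
\begin{equation}\label{eq:weighted}
\sum_{y\in\Z^d:\,M'y=0}\ \prod_e h_e(y_e)\le\sum_{y\in\Z^d:\,My=0}\ \prod_e h_e(y_e).
\end{equation}
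Let $w$ be log-concave with finite support, extended by zero off $\Z$, and let $\sigma\in\Z$. The function
\begin{equation}\label{eq:h}
y\mapsto w\Big(\frac{\sigma+y}2\Big)\,w\Big(\frac{\sigma-y}2\Big)
\end{equation}
is even, is supported on one parity class, and decreases in $|y|$ on that class. Hence it is centered.

\begin{proposition}\label{prop:double}
If $\tilde G$ is a $2$-fold cover of $G$, then $Z(\tilde G)\le Z(G)^2$.
\end{proposition}

\begin{proof}
Let $z$ have a coordinate $x_{ij}$ for each game, where $i<j$, and a coordinate $s_i$ for each player. Write $e_i$ for the $i$th unit vector of $\mathbb R^n$. Let $M$ have the column $e_i-e_j$ for $x_{ij}$ and the column $-e_i$ for $s_i$. Then $M$ is totally unimodular, and
\begin{equation}\label{eq:W}
Z(G)=\sum_{z:\,Mz=0}W(z),\qquad W(z)=\prod_{ij}p_{ij}(x_{ij})\prod_i\phi_i(s_i).
\end{equation}
Here we may set $\phi_i=0$ outside a finite interval containing all possible scores.

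Denote the two copies of $i$ by $i^0$ and $i^1$. Call the game $ij$ \textit{crossed} if $i^0$ meets $j^1$. Describe an outcome of $\tilde G$ by a pair $(z^0,z^1)$, where $s_i^a$ is the score of $i^a$ and, for $i<j$, $x_{ij}^a$ is the reward of $i^a$ against a copy of $j$. The weight of this outcome is $W(z^0)W(z^1)$.

Adding and subtracting the equations that define the scores of $i^0$ and $i^1$, we see that these equations are equivalent to
$$M(z^0+z^1)=0,\qquad M'(z^0-z^1)=0,$$
where $M'$ is obtained from $M$ by replacing $e_i-e_j$ with $e_i+e_j$ for each crossed game. Therefore
$$Z(\tilde G)=\sum_{\sigma:\,M\sigma=0}\ \sum_{y:\,M'y=0}W\Big(\frac{\sigma+y}2\Big)W\Big(\frac{\sigma-y}2\Big).$$
With $M$ in place of $M'$, the right-hand side equals $Z(G)^2$. For fixed $\sigma$ the summand is a product of functions of the form \eqref{eq:h}, so \eqref{eq:weighted} completes the proof.
\end{proof}

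The next lemma is known (see \cite{Cs}). We include its short proof.

\begin{lemma}\label{le:girth}
There are graphs $G=G_0,G_1,\ldots$, each a $2$-fold cover of the preceding one, whose girth tends to infinity.
\end{lemma}

\begin{proof}
Covers of forests are forests. Suppose that a graph has finite girth $g$ and has $c$ cycles of length $g$. Any double cover has girth at least $g$, and its $g$-cycles project onto $g$-cycles. Cross the edges independently with probability $1/2$. Each $g$-cycle then lifts to two $g$-cycles or to none, with equal probabilities, so the expected number of $g$-cycles is $c$. The cover with no crossed edge has $2c$ of them, and hence some cover has fewer than $c$. After at most $c$ such steps the girth has increased.
\end{proof}

\subsection{Covers of large girth}\label{sec:girth}
A \textit{system of messages} $q$ assigns to each ordered pair $i\sim j$ a probability function $q_{ij}$ on the support of $p_{ij}$. Let $Y_{ij}\sim q_{ij}$ be independent. Define a new system $Tq$ and laws $\mu_i^q$ by
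\begin{align}
(Tq)_{ij}(x)&\propto p_{ij}(x)\,E\,\phi_j\Big(-x+\sum_{k\sim j,\,k\ne i}Y_{jk}\Big),\label{eq:T}\\
\mu^q_i({\bf x}_i)&\propto\phi_i\Big(\sum_{j\sim i}x_{ij}\Big)\prod_{j\sim i}q_{ij}(x_{ij}).\label{eq:muq}
\end{align}
Since $p_{ji}(-x)=p_{ij}(x)$, the law of $X_{ij}$ under $\mu_i^q$ is proportional to
\begin{equation}\label{eq:marg}
q_{ij}(x)\,(Tq)_{ji}(-x)/p_{ij}(x).
\end{equation}
In particular, $\mu^q$ is compatible if $Tq=q$.

For probability functions write $f\preceq g$ if $f(x')g(x)\le f(x)g(x')$ whenever $x<x'$. This is the likelihood ratio order. It implies the usual stochastic order, so the mean of $f$ is then at most that of $g$, with equality only if $f=g$. Systems are compared message by message.

Let $q^{-,0}$ and $q^{+,0}$ consist of the point masses at the smallest and at the largest possible rewards, and put $q^{\pm,t}=T^tq^{\pm,0}$. Products and convolutions preserve log-concavity. Hence for $t\ge1$ the message $q_{ij}^{\pm,t}$ is log-concave, and it is positive on the whole support of $p_{ij}$.

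\begin{lemma}\label{le:BP}
{\rm(a)} If $t\ge0$ and $q^{-,t}_{jk}\preceq q_{jk}\preceq q^{+,t}_{jk}$ for all $k\sim j$ with $k\neq i$, then $q^{-,t+1}_{ij}\preceq (Tq)_{ij}\preceq q^{+,t+1}_{ij}$.

{\rm(b)} The sequences $q^{-,t}$ and $q^{+,t}$ have a common limit $q^*$, which is the only fixed point of $T$.
\end{lemma}

\begin{proof}
(a) Efron's theorem \cite{Ef} states that if $Y_1,\ldots,Y_l$ are independent with log-concave probability functions and $\psi$ is increasing in each coordinate, then $E[\psi(Y_1,\ldots,Y_l)\mid\sum_k Y_k=s]$ is increasing in $s$.

Let $f$, $f^-$ and $f^+$ be the convolutions over $k\ne i$ of the messages $q_{jk}$, $q_{jk}^{-,t}$ and $q^{+,t}_{jk}$, respectively. We claim that $f^-\preceq f\preceq f^+$. This is clear for $t=0$. For $t\ge1$ take independent $Y_k\sim q^{+,t}_{jk}$. Then
$$\frac{f(s)}{f^+(s)}=E\Big[\prod_k\frac{q_{jk}(Y_k)}{q^{+,t}_{jk}(Y_k)}\ \Big|\ \sum_kY_k=s\Big].$$
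Each factor is nonnegative and decreasing, so by Efron's theorem the ratio decreases in $s$. In the same way $f/f^-$ increases. Note that the $q_{jk}$ need not be log-concave.

It remains to see that the map $f\mapsto\hat f$, where $\hat f(x)=\sum_s\phi_j(s-x)f(s)$, preserves the order. For $f\preceq g$ and $x<x'$, the difference $\hat f(x)\hat g(x')-\hat f(x')\hat g(x)$ equals
$$\sum_{s<s'}\big[\phi_j(s-x)\phi_j(s'-x')-\phi_j(s-x')\phi_j(s'-x)\big]\big[f(s)g(s')-f(s')g(s)\big].$$
This is nonnegative because $\phi_j$ is log-concave. Multiplication by $p_{ij}$ and normalization also preserve the order.

(b) Every system $q$ lies between $q^{-,0}$ and $q^{+,0}$, so by (a)
\begin{equation}\label{eq:sand}
q^{-,t}\preceq T^tq\preceq q^{+,t}.
\end{equation}
Taking $q=q^{\pm,1}$, we see that $q^{-,t}$ increases and $q^{+,t}$ decreases in $t$. For $t\ge1$ the ratios of consecutive values of a message are thus monotone in $t$, and they lie between the corresponding ratios for $q^{-,1}$ and $q^{+,1}$. Hence the two sequences converge to fixed points $q^-\preceq q^+$ whose messages are positive and log-concave.

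Let $f_i^\pm$ be the convolution of all the $q^\pm_{ij}$, $j\sim i$. As in (a), $f_i^-\preceq f_i^+$. Under $\mu_i^{q^\pm}$ the law of $S_i$ is proportional to $\phi_if_i^\pm$, so the means $a_i^\pm$ of these laws satisfy $a_i^-\le a_i^+$. Both families $\mu^{q^\pm}$ are compatible and the games are zero-sum, so
$$\sum_ia_i^-=0=\sum_ia_i^+.$$
Thus $a_i^-=a_i^+$ for every $i$, and the two laws of $S_i$ coincide. Since $\phi_i>0$, it follows that $f_i^-=f_i^+$. The means of the $q_{ij}^-$, $j\sim i$, therefore have the same sum as the means of the $q_{ij}^+$. Together with $q^-\preceq q^+$ this forces $q^-=q^+$. Uniqueness follows from \eqref{eq:sand}.
\end{proof}

Put $\Phi(\mu)=\sum_iE_{\mu_i}\log\phi_i(S_i)$. The relation between stationary points of $B+\Phi$ and fixed points of $T$, used in the next proof, is due to Yedidia, Freeman and Weiss \cite{YFW}.

\begin{lemma}\label{le:max}
The maximum of $B+\Phi$ over all compatible families is attained at $\mu^{q^*}$.
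\end{lemma}

\begin{proof}
A maximizer $\mu$ exists by compactness. We first show that it has full support.

Suppose that $\nu_{ij}(a)=0<p_{ij}(a)$. Modify $\mu_i$ by overwriting $X_{ij}$ with $a$, independently with probability $\varepsilon$. Modify $\mu_j$ in the same way, overwriting $X_{ji}$ with $-a$. The family remains compatible, and the laws of the other games do not change. Each of $D(\mu_i\|F_i)$, $D(\mu_j\|F_j)$ and $D(\nu_{ij}\|F_{ij})$ changes by $\varepsilon\log\varepsilon+O(\varepsilon)$. Hence $B+\Phi$ changes by $\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, which is positive for small $\varepsilon$. So every $\nu_{ij}$ has full support.

If some $\mu_i$ vanished at a point of the support of $F_i$, we could replace it by $(1-\varepsilon)\mu_i+\varepsilon\bigotimes_j\nu_{ij}$. This preserves its marginals and again gains an amount of order $\varepsilon\log(1/\varepsilon)$. So every $\mu_i$ has full support.

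Now regard the $\mu_i$ and the $\nu_{ij}$ as variables, and let $\lambda_{ij}(x)$ be a Lagrange multiplier for the linear constraint $\mu_i(X_{ij}=x)=\nu_{ij}(x)$. Stationarity gives
$$\mu_i({\bf x}_i)\propto\phi_i\Big(\sum_jx_{ij}\Big)\prod_jp_{ij}(x_{ij})e^{\lambda_{ij}(x_{ij})},\qquad
\nu_{ij}(x)\propto p_{ij}(x)e^{\lambda_{ij}(x)+\lambda_{ji}(-x)}.$$
Let $q_{ij}\propto p_{ij}e^{\lambda_{ij}}$. Then $\mu=\mu^q$ and $\nu_{ij}(x)\propto q_{ij}(x)q_{ji}(-x)/p_{ij}(x)$. Comparison with \eqref{eq:marg} shows that $Tq=q$, so $q=q^*$.
\end{proof}

\begin{proposition}\label{prop:limit}
If $G_k$ is an $N_k$-fold cover of $G$ and the girth of $G_k$ tends to infinity, then
$$\lim_{k\to\infty}\frac1{N_k}\log Z(G_k)=\max_{\mu\ {\rm compatible}}\,[B(\mu)+\Phi(\mu)].$$
\end{proposition}

\begin{proof}
For $\theta\in[0,1]$ the functions $\phi_i^\theta$ are positive and log-concave. Let $\mu^\theta$ be the family $\mu^{q^*}$ that corresponds to them. Let $P_{k,\theta}$ be the law of the outcomes of $G_k$, reweighted by the product of the functions $\phi_i^\theta$ of all the scores.

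Fix $\theta$ and $t\ge1$. Suppose that the girth of $G_k$ exceeds $2t+1$, and let $v$ be a copy of player $i$. The ball of radius $t$ around $v$ induces a tree. Under $P_{k,\theta}$, condition on the results of all games outside this tree. Now sum out the games of the tree, from the leaves towards $v$. Each step is an application of formula \eqref{eq:T}, and the inputs at distance $t$ from $v$ are point masses. The conditional law of the record of $v$ thus has the form \eqref{eq:muq}. By Lemma \ref{le:BP}(a), its messages lie between $q_{ij}^{-,t}$ and $q_{ij}^{+,t}$.

By Lemma \ref{le:BP}(b), the law of the record of $v$ under $P_{k,\theta}$ therefore tends to $\mu_i^\theta$ as $k\to\infty$, uniformly in $v$. Differentiating the logarithm of the normalizing constant in $\theta$, and using bounded convergence, we get
$$\frac1{N_k}\log Z(G_k)=\int_0^1\frac1{N_k}\sum_vE_{k,\theta}\log\phi_v(S_v)\,d\theta\ \longrightarrow\ \int_0^1\Phi(\mu^\theta)\,d\theta.$$

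Let $b(\theta)=\max_\mu[B(\mu)+\theta\Phi(\mu)]$. This function is convex and Lipschitz. By Lemma \ref{le:max}, $\Phi(\mu^\theta)$ is a subgradient of $b$ at $\theta$, so the last integral equals $b(1)-b(0)$. Finally, $F_i$ is a product law, so $D(\mu_i\|F_i)\ge\sum_{j\sim i}D(\nu_{ij}\|F_{ij})$. Hence $B\le0$, with equality when $\mu_i=F_i$ for all $i$. Thus $b(0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Along the sequence of Lemma \ref{le:girth}, Proposition \ref{prop:double} gives $\log Z(G)\ge2^{-k}\log Z(G_k)$. By Proposition \ref{prop:limit},
\begin{equation}\label{eq:soft}
\log E\prod_{i=1}^n\phi_i(S_i)\ge \max_{\mu\ {\rm compatible}}\,[B(\mu)+\Phi(\mu)].
\end{equation}
Take $\phi_i(s)=e^{-\beta\dist(s,I_i)}$. Then $\Phi(\mu)=0$ for every admissible $\mu$. Letting $\beta\to\infty$ proves (i) in the integer case.

For (ii), an admissible family on $G$ lifts to one on $G_k$, and its Bethe functional is multiplied by $N_k$. So $P(G_k)^{1/N_k}\ge e^{B^*}$ by (i). Conversely, let $b_\beta$ be the right-hand side of \eqref{eq:soft} for the above $\phi_i$. Since $P(G_k)\le Z(G_k)$, Proposition \ref{prop:limit} gives
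$$\limsup_k N_k^{-1}\log P(G_k)\le b_\beta\qquad\text{for every }\beta.$$
The numbers $b_\beta$ decrease in $\beta$. If they tend to $-\infty$ we are done. Otherwise, as $B$ is bounded, the maximizers satisfy $\sum_iE_{\mu_i}\dist(S_i,I_i)=O(1/\beta)$. A limit point $\mu$ of the maximizers is then admissible, and $\lim_\beta b_\beta\le B(\mu)\le B^*$ by continuity of $B$. This proves (ii).

It remains to prove (i) in the continuous case. For $i<j$, round $X_{ij}$ down to a multiple of $2^{-k}$, and give the rest of the stake to $j$. After translation and scaling this is an integer tournament. It is log-concave, since the convolution of a log-concave density with the indicator of an interval is log-concave. Rounding moves each score by at most $\delta_k=n2^{-k}$. So the image $\mu^{(k)}$ of an admissible family $\mu$ is admissible for the intervals enlarged by $\delta_k$, and
$$P\big(\dist(S_i,I_i)\le2\delta_k\text{ for all }i\big)\ge e^{B(\mu^{(k)})}.$$
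The dyadic partitions increase and generate the Borel sets, so each relative entropy in $B(\mu^{(k)})$ tends to its finite counterpart in $B(\mu)$. The intervals are closed, and letting $k\to\infty$ completes the proof. \qed

\medskip
The bound \eqref{eq:soft} can be written in product form. Substituting $\mu^{q^*}$ in it gives, in the integer case with $X_{ji}=-X_{ij}$ and for positive log-concave $\phi_i$,
$$E\prod_{i=1}^n\phi_i(S_i)\ \ge\ \frac{\prod_{i}E\,\phi_i\big(\sum_{j\sim i}Y_{ij}\big)}{\prod_{ij}\sum_x q^*_{ij}(x)\,q^*_{ji}(-x)/p_{ij}(x)}.$$
Here the $Y_{ij}\sim q^*_{ij}$ are independent, and $x$ runs over the support of $p_{ij}$. By \eqref{eq:sand}, $q^*$ is the limit of the iterates of \eqref{eq:T} from any starting point.

\medskip
\noindent\textbf{A counterexample without log-concavity.}
Let Players 1, 2 and 3 meet each other for a stake of $1$, and let each of them meet Player 4 for a stake of $2$. In each game a fair coin decides who takes the whole stake. Then $S_1+S_2+S_3$ is odd, so $P(S_1=S_2=S_3=2)=0$. For $i\le3$ let $\mu_i$ be uniform on the two records with score $2$, and let $\mu_4=F_4$. This family is admissible, and $e^{B(\mu)}=4^{-3}>0$.

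\subsection{Applications}
We begin with the winner's score. After an exponential tilt that restores the mean, inequality \eqref{eq:NOD} is reversed.

\begin{corollary}\label{cor:max}
Suppose that every two of $n\ge2$ players meet once, and that a fair coin awards one point in each game. For every integer $t>(n-1)/2$,
$$\Big(\min_{\lambda\in\mathbb R}E\big[e^{\lambda(S_1-(n-1)/2)}\,{\bf 1}\{S_1\le t\}\big]\Big)^n\le P\big(\max_iS_i\le t\big)\le P(S_1\le t)^n.$$
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:NOD}. The expectation tends to infinity as $\lambda\to\pm\infty$, so it attains its minimum $z$ at some $\lambda$. Let $\mu_i$ have density $z^{-1}e^{\lambda(S_i-(n-1)/2)}{\bf 1}\{S_i\le t\}$ with respect to $F_i$. By stationarity in $\lambda$, the mean of $S_i$ under $\mu_i$ is $(n-1)/2$. Hence $D(\mu_i\|F_i)=-\log z$, and $\nu_{ij}=F_{ij}$ by exchangeability. Thus $\mu$ is admissible and $B(\mu)=n\log z$.
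\end{proof}

\begin{corollary}\label{cor:count}
For each game $ij$, $i<j$, let $r_{ij}$ be an integer and let $w_{ij}\not\equiv0$ be a log-concave weight on $\{0,\ldots,r_{ij}\}$. Let $\mathcal Z$ be the sum of $\prod_{ij}w_{ij}(x_{ij})$ over all outcomes whose scores lie in the closed intervals $I_1,\ldots,I_n$. For every family $\mu$ that is admissible for the laws $p_{ij}\propto w_{ij}$,
$$\log\mathcal Z\ge\sum_iH(\mu_i)-\sum_{ij}H(\nu_{ij})+\sum_{ij}E_{\nu_{ij}}\log w_{ij}.$$
\end{corollary}

\begin{proof}
Expanding the relative entropies in \eqref{eq:B} shows that $B(\mu)$ equals the right-hand side with $p_{ij}$ in place of $w_{ij}$. Apply Theorem \ref{th:main}, and add $\sum_{ij}\log\sum_xw_{ij}(x)$ to both sides.
\end{proof}

For example, let $r_{ij}=1$, let $w_{ij}\equiv1$, and suppose that the degrees $d_i$ are even. Taking $\mu_i$ uniform on the records with $d_i/2$ wins gives Schrijver's bound $\prod_i\binom{d_i}{d_i/2}2^{-d_i/2}$ on the number of Eulerian orientations.

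Next let $G$ be complete bipartite, with $w_{ij}(0)=1$ and $w_{ij}(1)=a_{ij}>0$, and require a single $1$ in each row and each column. A doubly stochastic matrix $(\gamma_{ij})$ defines an admissible family, and we recover the Schrijver--Gurvits inequality
$$\operatorname{per}(a_{ij})\ge\prod_{i,j}(a_{ij}/\gamma_{ij})^{\gamma_{ij}}(1-\gamma_{ij})^{1-\gamma_{ij}}.$$

The next application needs games with many outcomes. Let $M_n(r)$ be the number of $n\times n$ matrices of nonnegative integers whose row and column sums all equal $r$. The limit $v_n=\lim_{r\to\infty}M_n(r)/r^{(n-1)^2}$ is the volume of the Birkhoff polytope of doubly stochastic matrices, measured in the coordinates of the upper left $(n-1)\times(n-1)$ block.

\begin{corollary}\label{cor:Bir}
Let $n\ge2$, and let $\nu(x)=\binom{r-x+n-2}{n-2}\big/\binom{r+n-1}{n-1}$ for $x=0,\ldots,r$. Then
$$M_n(r)\ge\binom{r+n-1}{n-1}^{2n-1}e^{-n(n-1)H(\nu)},\qquad
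v_n\ge\ell_n:=\frac{(n-1)^{n(n-1)}\,e^{-n(n-2)}}{((n-1)!)^{2n-1}}.$$
Moreover, $v_n/\ell_n=(1+o(1))\sqrt n$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Use unit weights on $\{0,\ldots,r\}$. The constraint on the last column follows from the others, so we omit it. For each of the other $2n-1$ lines of the matrix, take the uniform law on the nonnegative integer vectors with sum $r$. Its marginals are $\nu$. For the last column take $\nu^{\otimes n}$. Corollary \ref{cor:count} now gives the first inequality.

As $r\to\infty$, we have $r\nu(x)-(n-1)(1-x/r)^{n-2}\to0$ uniformly in $x$. Hence $H(\nu)-\log r$ tends to the entropy of the density $(n-1)(1-u)^{n-2}$ on $[0,1]$, which is $\frac{n-2}{n-1}-\log(n-1)$. Since $\binom{r+n-1}{n-1}\sim r^{n-1}/(n-1)!$, the second inequality follows.

Canfield and McKay \cite{CM} proved that the Euclidean volume $n^{n-1}v_n$ equals
$$(2\pi)^{-(n-1/2)}\,n^{-(n-1)^2}\,e^{n^2+1/3+o(1)}.$$
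With $k=n-1$ this reads
$$\log v_n=-(k^2+k)\log k+k^2+k+\tfrac56-(k+\tfrac12)\log(2\pi)+o(1).$$
By Stirling's formula, $\log\ell_n$ has the same expansion with the additional term $-\frac12\log k$.
\end{proof}

For instance, $\ell_2=v_2=1$, while $\ell_3=2e^{-3}\approx0.0996$ and $v_3=1/8$.

\section{Fair tournaments}\label{sec:fair}
Call a tournament \textit{fair and unimodal} if either all stakes and rewards are integers and each probability function $p_{ij}(x)$ is a decreasing function of $|x-r_{ij}/2|$, or all rewards have densities with this property. Log-concavity is not assumed. For ${\bf t}\in[0,\infty]^n$ let
$$A({\bf t})=\{|S_i-ES_i|\le t_i\ \text{ for all } i\}.$$

\begin{theorem}\label{th:fair}
In a fair and unimodal tournament with any schedule,
\begin{equation}\label{eq:GCI}
P\big(A({\bf s})\cap A({\bf t})\big)\ge P\big(A({\bf s})\big)\,P\big(A({\bf t})\big)\qquad\text{for all }{\bf s},{\bf t}\in[0,\infty]^n.
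\end{equation}
In particular, $P(A({\bf t}))\ge\prod_iP(|S_i-ES_i|\le t_i)$.
\end{theorem}

We need a lemma about a single game $ij$ in the integer case. Fix ${\bf t}$, and let $\Lambda=\Z+r_{ij}/2$. For $a,b\in\Lambda$, let $K(a,b)$ be the probability of $A({\bf t})$ when the two rewards in this game are replaced by $r_{ij}/2+a$ for player $i$ and $r_{ij}/2-b$ for player $j$. The centers $ES_1,\ldots,ES_n$ keep their original values.

\begin{lemma}\label{le:cut}
For all $a,b\in\Lambda$ we have $K(a,b)+K(b,a)\le K(a,a)+K(b,b)$.
\end{lemma}

\begin{proof}
The inequality is linear in the law of each of the other games. Each of these laws is a mixture of uniform laws on integer intervals with the same center, so we may assume that they are uniform, and hence log-concave. We may also replace the indicator of each score interval $I_k$ by $\phi_k(s)=e^{-\beta\dist(s,I_k)}$, and let $\beta\to\infty$ at the end. Then $K>0$, and by symmetry $K(-a,-b)=K(a,b)$.

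We claim that points $u,u',v,v'\in\Lambda^2$ satisfy
\begin{equation}\label{eq:rh}
K(u)K(u')\le K(v)K(v')\quad\text{if } u+u'=v+v' \text{ and } v-v'\in\{0,1\}^2.
\end{equation}
Define $M$ and $W$ as in \eqref{eq:W} for the schedule without the game $ij$. Truncate the $\phi_k$ outside a finite interval so large that the four values in \eqref{eq:rh} are unaffected. Put $\pi(a,b)=ae_i-be_j$. For a fixed vector $c$, the number $K(u)$ is the sum of $W(z)$ over the integer solutions of $Mz+\pi(u)=c$. Hence
$$K(u)K(u')=\sum_{\sigma:\,M\sigma+\pi(u+u')=2c}\ \ \sum_{y:\,My+\pi(u-u')=0}W\Big(\frac{\sigma+y}2\Big)W\Big(\frac{\sigma-y}2\Big).$$
The same formula holds for $v,v'$, with the same range of $\sigma$. The matrix $[M\mid\pi(v-v')]$ is totally unimodular, since its last column is $0$, $e_i$, $-e_j$ or $e_i-e_j$. It is congruent to $[M\mid\pi(u-u')]$ modulo $2$, because $(u-u')-(v-v')=2(u-v)$. Apply \eqref{eq:weighted} to these two matrices, with the indicator of $\{-1,1\}$ as the weight of the last coordinate. By the symmetry $y\mapsto-y$, its two sides are twice the two inner sums. This proves \eqref{eq:rh}.

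Let $R(a,b)=K(a,b+1)/K(a,b)$. Applying \eqref{eq:rh} with $v-v'$ equal to $(1,1)$, $(0,0)$ and $(1,0)$, respectively, we obtain
\begin{equation}\label{eq:R}
R(a+1,b)\ge R(a,b),\qquad R(a,b+1)\le R(a,b),\qquad R(a+1,b+1)\le R(a,b).
\end{equation}
The first of these inequalities telescopes to
\begin{equation}\label{eq:TP}
K(a,b')K(a',b)\le K(a,b)K(a',b')\qquad\text{for } a\le a',\ b\le b'.
\end{equation}
For $b\ge a\ge0$, the third and the second give
$$R(a,b)\le R(-a,b-2a)\le R(-a,-b-1)=1/R(a,b).$$
Thus $R(a,b)\le1$ in this range, and so $K(a,b)\le K(a,a)$ there. Also, \eqref{eq:TP} and symmetry give $K(a,-b)^2\le K(a,b)^2$ for $a,b\ge0$. It follows that $K(a,b)\le K(a,a)$ whenever $|a|\le|b|$. The two coordinates play the same role in \eqref{eq:rh}, so $K(b,a)\le K(a,a)$ as well.

To finish, assume without loss of generality that $|a|\le|b|$, and put $h=K(a,a)$. Then $(h-K(a,b))(h-K(b,a))\ge0$. Together with \eqref{eq:TP} this gives
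$$K(a,b)+K(b,a)\le h+K(a,b)K(b,a)/h\le K(a,a)+K(b,b),$$
as required.
\end{proof}

For games with two outcomes, \eqref{eq:TP} is essentially Corollary 5 of Kahn and Neiman \cite{KN}.

\begin{proof}[Proof of Theorem \ref{th:fair}]
Consider first the integer case. To \textit{cut} the game $ij$ means to replace it by two independent games, in which $i$ and $j$ meet two new players whose scores are unconstrained. The rewards of $i$ and $j$ keep their laws, and the new tournament is again fair and unimodal. Let $\xi,\xi'$ be independent copies of $X_{ij}-r_{ij}/2$. Cutting changes the probability of a centered rectangle from $EK(\xi,\xi)$ to $EK(\xi,\xi')$. By Lemma \ref{le:cut}, this probability does not increase.

Let $U=\{i:s_i\le t_i\}$. Let $A_1$ be the event that the constraints of $A({\bf s})$ hold on $U$, and let $A_2$ be the event that the constraints of $A({\bf t})$ hold off $U$. Then $A({\bf s})\cap A({\bf t})=A_1\cap A_2$. Cut the games between $U$ and its complement, one at a time. This makes $A_1$ and $A_2$ independent without changing their probabilities. Hence
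$$P(A_1\cap A_2)\ge P(A_1)P(A_2)\ge P(A({\bf s}))P(A({\bf t})).$$

In the continuous case, round each $X_{ij}-r_{ij}/2$ to the nearest multiple of $2^{-k}$. The rounded laws are symmetric and unimodal, and each score moves by at most $\delta_k=n2^{-k}$. Apply the integer case with all thresholds increased by $\delta_k$. This gives
$$P\big(A({\bf s}+2\delta_k)\cap A({\bf t}+2\delta_k)\big)\ge P(A({\bf s}))P(A({\bf t})),$$
and we let $k\to\infty$. The product bound follows from \eqref{eq:GCI} by separating one player at a time.
\end{proof}

\begin{corollary}
Consider chess games between equal players, with a common draw probability $p$. Inequality \eqref{eq:GCI} holds for all schedules if and only if $p=0$ or $p\ge1/3$.
\end{corollary}

\begin{proof}
Theorem \ref{th:fair} applies to the rewards if $p=0$, and to the doubled rewards if $p\ge1/3$.

Let $0<p<1/3$ and $q=(1-p)/2$, and let three players all meet. Given $X_{12}$, the events $\{S_1=1\}$ and $\{|S_2-1|\le1/2\}$ are independent. Their conditional probabilities are $p$ and $1$ if the game between Players 1 and 2 is drawn, and $q$ and $1-q$ otherwise. Their covariance is therefore $p(1-p)(p-q)q$, which is negative.
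\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} Anari, N. and Oveis Gharan, S. (2017). A generalization of permanent inequalities and applications in counting and optimization. In {\em Proc. 49th ACM Symposium on Theory of Computing}.

\bibitem{Ba} Barvinok, A. (2009). Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. {\em Int. Math. Res. Not.} arXiv:0709.3810.

\bibitem{BC} Borb\'enyi, M. and Csikv\'ari, P. (2020). Counting degree-constrained subgraphs and orientations. {\em Discrete Math.} {\bf 343}. arXiv:1905.06215.

\bibitem{BLP} Br\"and\'en, P., Leake, J. and Pak, I. (2023). Lower bounds for contingency tables via Lorentzian polynomials. {\em Israel J. Math.} {\bf 253}. arXiv:2008.05907.

\bibitem{CM} Canfield, E. R. and McKay, B. D. (2009). The asymptotic volume of the Birkhoff polytope. {\em Online J. Anal. Comb.} {\bf 4}.

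\bibitem{Cs} Csikv\'ari, P. (2017). Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. {\em J. Eur. Math. Soc.} {\bf 19,} 1811--1844.

\bibitem{CI} Csikv\'ari, P. and Imolay, A. (2020). Covers, orientations and factors. {\em Electron. J. Combin.} {\bf 27}.

\bibitem{Ef} Efron, B. (1965). Increasing properties of P\'olya frequency functions. {\em Ann. Math. Statist.} {\bf 36,} 272--279.

\bibitem{ENT} Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. {\em Ann. Probab.} {\bf 46}. arXiv:1611.04921.

\bibitem{Gu} Gurvits, L. (2011). Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.

\bibitem{Hu} Huber, P. J. (1963). A remark on a paper of Trawinski and David entitled: Selection of the best treatment in a paired-comparison experiment. {\em Ann. Math. Statist.} {\bf 34,} 92--94.

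\bibitem{KN} Kahn, J. and Neiman, M. (2010). Conditional negative association for competing urns. arXiv:1001.0610.

\bibitem{LM} Leake, J. and Mohammadi Yekta, M. (2026). Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917.

\bibitem{LLM} Leconte, M., Lelarge, M. and Massouli\'e, L. (2013). Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. In {\em Proc. 24th ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem{Le} Lelarge, M. (2017). Counting matchings in irregular bipartite graphs and random lifts. In {\em Proc. 28th ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem{Ma} Malinovsky, Y. (2022). On the distribution of winners' scores in a round-robin tournament. arXiv:2201.05018.

\bibitem{MR} Malinovsky, Y. and Rinott, Y. (2023). On tournaments and negative dependence. {\em J. Appl. Probab.} {\bf 60}. arXiv:2206.08461.

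\bibitem{Ro} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\em Far East J. Theor. Stat.} {\bf 48,} 139--145.

\bibitem{Ru} Ruozzi, N. (2012). The Bethe partition function of log-supermodular graphical models. In {\em Advances in Neural Information Processing Systems} {\bf 25}.

\bibitem{Sa} Salez, J. (2013). Weighted enumeration of spanning subgraphs in locally tree-like graphs. {\em Random Structures Algorithms} {\bf 43,} 377--397.

\bibitem{S83} Schrijver, A. (1983). Bounds on the number of Eulerian orientations. {\em Combinatorica} {\bf 3,} 375--380.

\bibitem{S86} Schrijver, A. (1986). {\em Theory of Linear and Integer Programming}. Wiley, Chichester.

\bibitem{S98} Schrijver, A. (1998). Counting 1-factors in regular bipartite graphs. {\em J. Combin. Theory Ser. B} {\bf 72,} 122--135.

\bibitem{Si} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\em J. Amer. Statist. Assoc.} {\bf 62,} 626--633.

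\bibitem{SV} Straszak, D. and Vishnoi, N. K. (2019). Belief propagation, Bethe approximation and polynomials. {\em IEEE Trans. Inform. Theory} {\bf 65}.

\bibitem{SZH} Su, Y., Zou, Z. and Hu, T. (2025). Negative dependence in knockout tournaments. arXiv:2505.01971.

\bibitem{YFW} Yedidia, J. S., Freeman, W. T. and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. {\em IEEE Trans. Inform. Theory} {\bf 51,} 2282--2312.

\end{thebibliography}

\end{document}
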